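# The Value of a Unique Optimum in Max-Min Grouped Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we compare two goals in max-min grouped bandits: returning a group within $\Delta$ of optimal, and returning the optimal group when it is unique with gap at least $\Delta$. For ordinary bandits, the two have the same minimax cost. We show that overlap between groups separates them, and we determine by how much. For each group size $k\ge3$, there are structures on $n$ arms where the first goal takes $\Omega(n/\Delta^2)$ pulls and the second takes $\tilde O(n^{1/(k-1)}/\Delta^2)$. With groups of logarithmic size the separation is exponential, and it also holds between fixed-budget and fixed-confidence identification. We prove a lower bound for every group structure showing that the exponent $1/(k-1)$ is optimal, and that the largest saving for $k=2$ is logarithmic. Finally, we characterize the minimax budget of exact identification for every structure of bounded group size, up to logarithmic factors, and show that it can scale as $\Delta^{-3}$.

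## 1 Introduction

In the max-min grouped bandit problem of Wang and Scarlett (2022), $n$ arms are arranged in known and possibly overlapping groups. A group is worth as much as its worst arm, and the learner looks for the most valuable group. Performance is measured by the simple regret or, when the optimal group is unique, by the error probability.

Wang and Scarlett bound the simple regret by roughly $\sqrt{n/T}$ after $T$ pulls. They deduce that roughly $n/\Delta^2$ pulls identify a unique optimal group with gap $\Delta$, and they note that this is essentially tight in the worst case, which includes singleton groups. We ask how much this passage through simple regret can lose on a *given* group structure.

A loss is possible because, with overlap, uniqueness is a substantial assumption:

- Two groups with the same worst arm are tied, and small perturbations of the means need not break the tie. Wang and Scarlett meet this as an obstacle in their lower bound, and handle it by requiring correctness on tied instances too.
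- Conversely, if replacing one arm of the unique optimal group by an arm $a$ yields another group, then $a$ must be bad. A learner can use such implications to discard most groups without pulling their arms.

We find the exact exponent of the resulting saving.

### 1.1 Related Work

For ordinary bandits, finding a $\Delta$-optimal arm and finding the best arm under a gap of $\Delta$ both cost $\Theta(n\Delta^{-2}\log\frac1\delta)$ pulls in the worst case (Mannor and Tsitsiklis 2004; Even-Dar et al. 2006).

The closest works are those of Wang and Scarlett (2022) and of Du et al. (2021), who study the same objective under the name of bottleneck rewards. Both assume a unique optimum, and the upper bounds in both are at least linear in $n$. Disjoint groups correspond to maximin action identification, studied at fixed confidence by Garivier et al. (2016) and with a fixed budget by Li et al. (2026).

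Balagopalan et al. (2026) show that fixed-budget identification is no harder than fixed-confidence identification in structured bandits, up to logarithmic factors. Our example shows that the converse fails exponentially for max-min groups. Katz-Samuels and Jamieson (2020) separate finding an answer from verifying it when many answers are acceptable, whereas here only one is. Models in which informative arms point to the optimum are also well known (e.g., Wagenmaker and Foster 2023). In our setting, no relation among the means is assumed other than uniqueness.

Several of our tools have earlier sources. Address constructions and the repeated querying of certificates come from decision tree complexity (see Buhrman and de Wolf 2002). Sampling according to a lower-bound program follows Garivier and Kaufmann (2016) and Chen et al. (2017). Isolating a solution by random restriction goes back to Valiant and Vazirani (1986). For $k=2$, our combinatorial inequality is essentially the logarithmic bound for unique coverage (Demaine et al. 2008). To our knowledge, the sharp inequality for $k\ge3$ and the bandit theorems below are new.

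### 1.2 Contributions and Paper Structure

- In Section 2, we define the two minimax budgets.
- In Section 3, we construct structures that separate them.
- In Section 4, we characterize the budget of exact identification through a quantity that we call the isolation number.
- In Section 5, we prove that our separations have the largest possible order.
- In Section 6, we discuss the dependence on the gap and the group size.

## 2 Problem Setup

There are $n$ arms with means $\mu_1,\dots,\mu_n$, and a known family $\mathcal G$ of distinct non-empty groups, each containing at most $k$ arms. For $x\in\mathbb R^n$, write $v_x(G)=\min_{j\in G}x_j$.

Let $G^*$ maximize $v_\mu$, and set $v^*=v_\mu(G^*)$. The simple regret of a group $G$ is $v^*-v_\mu(G)$, and the gap of the instance is
$$\Delta_0=v^*-\max_{G\ne G^*}v_\mu(G).$$
The instance is *identifiable* if $\Delta_0>0$.

An algorithm has *budget* $T$ if it never makes more than $T$ pulls. For fixed $\mathcal G$, $\Delta$ and $\delta$, we define:

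- $T_{\rm id}$, the least budget with which an algorithm returns $G^*$ with probability at least $1-\delta$ on every instance with $\Delta_0\ge\Delta$.
- $T_{\rm reg}$, the least budget with which an algorithm has simple regret less than $\Delta$ with probability at least $1-\delta$ on every instance.

Clearly $T_{\rm id}\le T_{\rm reg}$.

### 2.1 Assumptions

**Assumption 1.** The means lie in $[0,1]$, and the rewards are independent and sub-Gaussian with parameter $\frac12$. Moreover, $\Delta\in(0,\frac14]$ and $\delta\in(0,\frac1{16}]$.

All of our lower bounds use only Bernoulli rewards. Call a group *minimal* if it contains no other group. If there is just one minimal group then it is always optimal, so we exclude this case.

**Assumption 2.** There are at least two minimal groups.

A set of arms is *free* if it contains no group. It is a *transversal* if it meets every group, that is, if its complement is free. We let $\ell$ denote the largest size of an inclusion-minimal transversal.

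### 2.2 Auxiliary Results

A *$(\rho,\beta)$-estimate* of an arm is the average of $\lceil\beta/(2\rho^2)\rceil$ fresh pulls. By the sub-Gaussian tail bound, it is within $\rho$ of the mean except with probability $2e^{-\beta}$.

**Lemma 1** *(Change of Measure; Kaufmann et al. 2016).* Let $\nu,\mu\in[\frac14,\frac34]^n$ be Bernoulli instances on which an algorithm stops almost surely, and let $t_j$ be the expected number of pulls of arm $j$ under $\nu$. If an event $E$ determined by the output has $\mathbb P_\nu[E]\le\frac12$ and $\mathbb P_\mu[E]\ge1-\delta$, then
$$\sum_j t_j(\mu_j-\nu_j)^2\ge\frac1{24}\log\frac1\delta .$$

This follows from their inequality $\sum_jt_j\,\mathrm{kl}(\nu_j,\mu_j)\ge\mathrm{kl}(\mathbb P_\nu[E],\mathbb P_\mu[E])$, where $\mathrm{kl}$ is the binary relative entropy. Indeed, $\mathrm{kl}(p,q)\le6(p-q)^2$ on $[\frac14,\frac34]$, and $\mathrm{kl}(\frac12,1-\delta)\ge\frac12\log\frac1{4\delta}\ge\frac14\log\frac1\delta$. Note that in any family of disjoint events, all but at most one satisfy $\mathbb P_\nu[E]\le\frac12$.

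Our baseline is the following lemma, proved in Appendix A by a standard certificate argument.

**Lemma 2** *(Budget for Simple Regret).* For every group structure,
$$\frac{\ell}{48\Delta^2}\log\frac1\delta\;\le\;T_{\rm reg}\;\le\;k\ell\left\lceil\frac8{\Delta^2}\log\frac{2n}\delta\right\rceil .$$

## 3 Separating Examples

Fix integers $k\ge3$ and $q\ge2$, and let $d=(k-1)q$. We use three kinds of arms:

- a reference arm $0$;
- a set $A$ of $d$ *address arms*;
- a *data arm* $b_{C,u}$ for each $C\subset A$ with $|C|=k-2$ and each $u\in\{1,\dots,q\}$.

The groups are $\{0\}$ and all sets
$$\{b_{C,u}\}\cup C\cup\{a\},\qquad a\in A\setminus C. \tag{1}$$
No group contains another. The number of data arms is $N=q\binom d{k-2}\ge\max\{q^{k-1},2d\}$, so
$$n\le2N,\qquad d\le(k-1)\,n^{1/(k-1)} .$$

**Theorem 1** *(Polynomial and Exponential Separations).* For this structure, the following hold.

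1. There is an algorithm that is given only its budget $T$, and whose error probability on every identifiable instance is at most
$$(4d+2)\exp\Big(-\Big\lfloor\frac T{2d+1}\Big\rfloor\frac{\Delta_0^2}2\Big).$$
In particular, $T_{\rm id}=O(d\,\Delta^{-2}\log\frac d\delta)$.
2. We have $T_{\rm reg}\ge\frac n{96\Delta^2}\log\frac1\delta$.
3. Suppose that, on every identifiable instance, an algorithm stops almost surely and returns $G^*$ with probability at least $1-\delta$. Then it makes at least $\frac n{48\Delta^2}\log\frac1\delta$ pulls in expectation on some instance with $\Delta_0=\Delta$.

The proof appears in Appendix B. If the group (1) is uniquely optimal, then its address arms are the $k-1$ best address arms, by a margin of $\Delta_0$. Finding them leaves only $d$ candidate data arms.

Taking $q=2$ gives $d\le2\log_2n$, with $O(n\log n)$ groups of size $O(\log n)$. For constant $\Delta$ and $\delta$, the optimal group is then found with $O(\log n\log\log n)$ pulls. Both small simple regret and fixed-confidence stopping need $\Omega(n)$.

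Groups of size two call for a different construction, also given in Appendix B.

**Theorem 2** *(Separation for Pairs).* For infinitely many $n$, there is a structure with $k=2$ such that, for all $\Delta$ and $\delta$,
$$T_{\rm reg}=\Omega\Big(\frac n{\Delta^2}\log\frac1\delta\Big),\qquad T_{\rm id}=O\Big(\frac n{\Delta^2\log n}\log\frac n\delta\Big).$$

For $\delta\le1/n$, this is a saving of order $\log n$.

## 4 The Budget for Exact Identification

### 4.1 Preliminaries

We say that a set $Z$ *isolates* a group $G$ if $Z$ is free and $G$ is the only group contained in $Z\cup G$.

**Definition 1.** For $z\in\{0,\dots,L\}^n$ and $\theta\in\{1,\dots,L\}$, let $Z_\theta=\{j:z_j\ge\theta\}$. Consider the linear program
$$\min_{w\ge0}\ \sum_jw_j\quad\text{subject to}\quad\sum_{j\in G}w_j(\theta-z_j)_+^2\ge1\ \text{ whenever $Z_\theta$ isolates $G$.} \tag{2}$$
The *$L$-level isolation number* $\iota_L$ is the maximum of its value over $z$. We write $\iota=\iota_1$.

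Thus, $\iota$ is the largest total weight needed, over all free sets $Z$, to put weight at least one on $G\setminus Z$ for every group $G$ that $Z$ isolates.

**Lemma 3** *(Basic Properties).* The sequence $\iota_L$ is non-decreasing and subadditive, and $1\le\iota_L\le\ell$.

### 4.2 Statement of Result

Algorithm 1 maintains discretized lower confidence bounds $z$, and uses (2) to decide which of them to refine.

> **Algorithm 1** (Isolation-based sampling)
>
> Set $\epsilon=\Delta/2$, $K=\lfloor1/\epsilon\rfloor$, $J=\lceil\log_2K\rceil$, $\beta=\log\frac{2n(J+1)}\delta$ and $\rho_i=2^i\epsilon/4$. Initialize $z=W=0\in\mathbb R^n$.
>
> Repeat for $2k(J+1)$ rounds:
>
> 1. Let $w$ solve (2) for the current $z$ with $K$ levels, and set $W\leftarrow W+w$.
> 2. For each arm $j$ and each $i\in\{0,\dots,J\}$ such that $W_j\ge4^{-i}$ holds for the first time, obtain a $(\rho_i,\beta)$-estimate $x$ of arm $j$. Set $z_j\leftarrow\min\{K,\max\{z_j,\lfloor(x-\rho_i)/\epsilon\rfloor\}\}$.
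>
> Return a group maximizing $v_z$.

**Theorem 3** *(Near-Matching Bounds for Every Structure).* With $L=\lfloor\frac1{2\Delta}\rfloor$, we have
$$\frac{\iota_L}{48\Delta^2}\log\frac1\delta\;\le\;T_{\rm id}\;\le\;O\Big(\frac{k\,\iota_L}{\Delta^2}\,\log\frac1\Delta\,\log\frac{n\log(1/\Delta)}\delta\Big).$$
The upper bound is attained by Algorithm 1, and its implied constant is absolute.

Lemma 3 and Theorem 3 are proved in Appendix C. The upper bound rests on the fact that a suitable level set of $z$ isolates $G^*$ until $G^*$ has been found.

## 5 A Lower Bound for All Group Structures

By Lemma 2 and Theorem 3, limiting the separation reduces to bounding $\ell$ in terms of $\iota$.

**Theorem 4** *(Isolation Inequality).* Every group structure satisfies
$$\ell\le14\,\iota^{\,k-1}\quad\text{if }k\ge3,\qquad\qquad\ell\le9\,\iota\log_2(2\iota)\quad\text{if }k=2 .$$

The proof, in Appendix D, splits the arms of a minimal transversal according to how many minimal groups they alone cover. Few arms can cover many, because there are at most $\iota^k$ minimal groups. Few arms can cover few, because a random set then isolates groups through many of them at once.

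To state the consequence, define the normalized budgets
$$H_{\rm id}=\frac{\Delta^2T_{\rm id}}{\log(1/\delta)},\qquad H_{\rm reg}=\frac{\Delta^2T_{\rm reg}}{\log(1/\delta)} .$$

**Corollary 1** *(Largest Possible Saving).* There is an absolute constant $c>0$ such that, for every group structure and every $\delta\le1/n$,
$$H_{\rm id}\ge c\,H_{\rm reg}^{1/(k-1)}\quad\text{if }k\ge3,\qquad\qquad H_{\rm id}\ge\frac{c\,H_{\rm reg}}{\log(2+H_{\rm reg})}\quad\text{if }k=2 .$$
For each $k\ge2$, there are structures with arbitrarily large $H_{\rm reg}$ that attain these bounds within a factor $O(k)$.

The condition $\delta\le1/n$ serves only to absorb union bounds. Without it, the statement holds up to a further factor $O(\log n)$.

## 6 Discussion

**Dependence on the gap.** Lemma 3 gives $\iota\le\iota_L\le L\iota$. For bounded $k$, the budget $T_{\rm id}$ therefore lies between $\iota/\Delta^2$ and $\iota/\Delta^3$, up to logarithmic factors. The upper end can occur, because different guesses of $v^*$ can point to different arms. We prove the following in Appendix E.

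**Theorem 5** *(Cubic Dependence on the Gap).* For every $d\ge3$, there is a structure with $k=6$ and $n=O(d^4)$ such that $dL/3\le\iota_L\le6dL$ for all $L\le d$. Hence, up to factors polylogarithmic in $d$, the budget $T_{\rm id}$ is of order $d\,\Delta^{-3}\log\frac1\delta$ throughout the range $\frac1{2d}\le\Delta\le\frac14$.

In contrast, Lemma 2 shows that $T_{\rm reg}$ scales as $\Delta^{-2}$ on this structure.

**The role of overlap.** For disjoint groups, the complement of a minimal transversal isolates every group. Thus $\iota=\ell=|\mathcal G|$, and the two budgets agree within a factor $O(k)$ when $\delta\le1/n$.

**Dependence on the group size.** The factor $k$ in Theorem 3 cannot be dropped. Two disjoint groups of size $k$ have $\iota_L=2$. When all means equal $\frac12$, one of the groups is returned with probability at least $\frac12$, and lowering any one of its arms by $\Delta$ makes it the wrong answer. Lemma 1 then gives $T_{\rm id}=\Omega(k\Delta^{-2}\log\frac1\delta)$.

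## 7 Conclusion

A unique optimum can reduce the normalized budget of max-min grouped bandits to its $(k-1)$-th root for $k\ge3$, and by a logarithmic factor for $k=2$. No structure allows a saving of larger order. Two questions remain open:

- Which parameter characterizes $T_{\rm id}$ without losing a factor of $k$ for large groups?
- Can the factor $\log\frac1\Delta$ in Theorem 3 be removed, as it is in Theorems 1 and 2?

## Appendix A: Proof of Lemma 2 (Budget for Simple Regret)

**Lower bound.** Let $B$ be a minimal transversal of size $\ell$. Let $\nu$ equal $\frac14$ on $B$ and $\frac14+\Delta$ elsewhere. For $b\in B$, obtain $\mu^b$ by raising arm $b$ to $\frac14+\Delta$.

By minimality of $B$, some group has $G\cap B=\{b\}$. Such groups are exactly those with regret less than $\Delta$ under $\mu^b$. These sets of acceptable answers are disjoint for different $b$, so Lemma 1 gives $t_b\Delta^2\ge\frac1{24}\log\frac1\delta$ for at least $\ell-1$ arms.

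It remains to check that $\ell\ge2$, so that $\ell-1\ge\ell/2$. If $G$ and $G'$ are distinct minimal groups, then $G\cap G'$ is free. A minimal transversal in its complement needs different arms to meet $G$ and $G'$.

**Upper bound.** Imagine that a $(\frac\Delta4,\log\frac{2n}\delta)$-estimate $x_j$ of every arm is drawn in advance, and that we pay only for the estimates we read. With probability at least $1-\delta$, all are accurate, and any maximizer of $v_x$ has regret at most $\Delta/2$. We find a maximizer with at most $k\ell$ reads.

Let $Q$ be the set of arms read so far. Let $\theta$ be the largest value $v_x(G)$ among groups $G\subseteq Q$, with $\theta=-\infty$ if there are none. The set $Z=\{j\in Q:x_j>\theta\}$ is free. Read a minimal transversal disjoint from $Z$, and update $Q$, $\theta$ and $Z$. Perform this step $k$ times.

Suppose that some $v_x(G)$ exceeds the final value of $\theta$. Then $G\cap Q\subseteq Z$ at every step, so every step reads a new arm of $G$. After $k$ steps we have $G\subseteq Q$, contradicting the definition of $\theta$. ∎

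## Appendix B: Proofs for the Separating Examples

### B.1 Proof of Theorem 1

**Part 1.** Let $s=\lfloor T/(2d+1)\rfloor$. The claim is trivial if $s=0$. Otherwise, use the following algorithm:

1. Pull each address arm $s$ times, and let $\hat S$ contain the $k-1$ with the highest empirical means.
2. Pull arm $0$ and each of the $(k-1)q=d$ data arms $b_{C,u}$ with $C\subset\hat S$, also $s$ times each.
3. Return the empirically best group among those whose arms have all been pulled.

Except with probability $(4d+2)e^{-s\Delta_0^2/2}$, all $2d+1$ empirical means have error less than $\Delta_0/2$. On this event, the output is correct provided that all arms of $G^*$ are pulled. This is immediate if $G^*=\{0\}$.

Otherwise, write $G^*=\{b_{C,u}\}\cup S$ with $S=C\cup\{a\}$. Every arm of $S$ has mean at least $v^*$. For $a'\in A\setminus S$, the group $\{b_{C,u}\}\cup C\cup\{a'\}$ has value at most $v^*-\Delta_0$, and all its arms other than $a'$ belong to $G^*$. Hence $\mu_{a'}\le v^*-\Delta_0$. It follows that $\hat S=S$, so $b_{C,u}$ is pulled.

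**Part 2.** The data arms together with arm $0$ form a minimal transversal. Thus $\ell\ge N\ge n/2$, and Lemma 2 applies.

**Part 3.** Let $\nu$ equal $\frac14$ on the data arms and $\frac14+\Delta$ elsewhere. Its optimal group is $\{0\}$, with gap $\Delta$. We may assume that $\sum_jt_j<\infty$.

Fix a data arm $b$ and a group $G\ni b$. Raise all arms of $G$ to $\frac14+\Delta+\eta$, for small $\eta>0$. Every other group has an arm outside $G$, so the new instance is identifiable with optimal group $G$. Applying Lemma 1 to the event that $G$ is returned gives
$$t_b(\Delta+\eta)^2+\eta^2\sum_jt_j\ge\frac1{24}\log\frac1\delta .$$
Let $\eta\to0$ and sum over the $N\ge n/2$ data arms. ∎

### B.2 Proof of Theorem 2

**Construction.** Take $d=2^s$ address arms, with $s\ge1$, arranged in a line. To each dyadic interval $I$ of this line, attach $|I|$ data arms. The groups are the pairs $\{a,b\}$ in which $b$ is attached to an interval containing $a$.

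There are $d(s+1)$ data arms, so $n=d(s+2)$ and $d=\Theta(n/\log n)$. The data arms form a minimal transversal, and Lemma 2 gives the bound on $T_{\rm reg}$.

We claim that, for any set $Z$ of address arms, at most $2d$ data arms are attached to intervals with $|I\cap Z|=1$. For $a\in Z$, the intervals with $I\cap Z=\{a\}$ form a chain. Their total length is less than $2|I_a|$, where $I_a$ is the largest of them. Dyadic intervals are nested or disjoint, so the intervals $I_a$ are pairwise disjoint. The claim follows.

**Algorithm.** Let $\epsilon=\Delta/4$, and obtain an $(\epsilon,\log\frac{8n}\delta)$-estimate $x_a$ of each address arm. For $\theta\in\epsilon\mathbb Z$, let $D(\theta)$ consist of the data arms whose interval contains exactly one $a$ with $x_a\ge\theta$. By the claim, $|D(\theta)|\le2d$.

Choose $J$ with $2^J\epsilon\in[\frac14,\frac12)$, and initialize $\hat v=\frac12$. For $i=J,J-1,\dots,0$, set $\gamma=2^i\epsilon$ and $\beta_i=\log(2^{i+3}n/\delta)$, and do the following:

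1. Let $D$ be the union of the sets $D(\theta)$ with $|\theta-\hat v|\le5\gamma$. If $D$ is empty, return any group.
2. Obtain a $(\gamma,\beta_i)$-estimate of every arm in $D$.
3. Set $\hat v$ to the highest estimated value of a group whose data arm is in $D$.

Return a group attaining the final value of $\hat v$.

**Budget.** In round $i$ we have $|D|\le22d\,2^i$, and each estimate costs at most $\beta_i/\gamma^2$ pulls. The rounds therefore cost at most
$$22d\,\epsilon^{-2}\sum_i2^{-i}\beta_i=O\Big(d\Delta^{-2}\log\frac n\delta\Big).$$
The address estimates have cost of the same order.

**Correctness.** All estimates are accurate except with probability at most $\frac\delta4+\sum_i2^{-i}\frac\delta4<\delta$. Assume that they are, and write $G^*=\{a^*,b^*\}$.

Every other address arm $a$ in the interval of $b^*$ has $\mu_a\le v^*-4\epsilon$, since $\{a,b^*\}$ is a competing group. Hence $b^*\in D(\theta^*)$ for any grid point $\theta^*\in(v^*-3\epsilon,v^*-\epsilon]$.

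Suppose that $|\hat v-v^*|\le2\gamma$ at the start of a round, as holds initially. Then $|\theta^*-\hat v|\le5\gamma$, so $b^*\in D$. The updated $\hat v$ is therefore within $\gamma$ of $v^*$, which is the hypothesis for the next round. In the last round, $G^*$ is a candidate and all errors are at most $\Delta/4$, so $G^*$ is returned. ∎

## Appendix C: Proofs for Exact Identification

### C.1 Proof of Lemma 3

The empty set isolates every minimal group, so $\iota\ge1$. Increasing $L$ only adds vectors $z$ and constraints, which gives monotonicity.

If (2) has any constraints, let $\theta_0$ be the least level for which $Z_{\theta_0}$ is free. The indicator of a minimal transversal disjoint from $Z_{\theta_0}$ is feasible, so $\iota_L\le\ell$.

Given $z\in\{0,\dots,L+L'\}^n$, let $z'=\min\{z,L\}$ and $z''=(z-L)_+$ coordinatewise. The constraints of $z$ at levels $\theta\le L$ are those of $z'$. At a level $\theta>L$, the level set of $z$ is that of $z''$ at $\theta-L$, and $(\theta-z_j)_+\ge(\theta-L-z''_j)_+$. The sum of optimal solutions for $z'$ and $z''$ is thus feasible for $z$, so $\iota_{L+L'}\le\iota_L+\iota_{L'}$. ∎

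### C.2 Proof of Theorem 3 (Lower Bound)

Consider a successful algorithm with budget $T$, and put $R=24\Delta^2T/\log\frac1\delta$. Fix $z\in\{0,\dots,L\}^n$ and run the algorithm on the instance $\nu_j=\frac14+\Delta z_j$, which need not be identifiable. Define $w_j=24\Delta^2t_j/\log\frac1\delta$, so that $\sum_jw_j\le R$.

For each group $G$ that is isolated at some level, let $\theta_G$ be the least such level. Form an alternative instance by raising $z_j$ to $\max\{z_j,\theta_G\}$ for all $j\in G$. Its level set at $\theta_G$ is $Z_{\theta_G}\cup G$, which contains $G$ and no other group. The alternative therefore has optimal group $G$ and gap at least $\Delta$.

The events of returning different groups are disjoint. By Lemma 1, for all but at most one of these groups $G$, the vector $w$ satisfies the constraint for $(G,\theta_G)$. It then also satisfies the constraints for $G$ at higher levels. If there is an exceptional group $G$, add one to $w_j$ for an arm $j\in G$ with $z_j<\theta_G$. The resulting vector is feasible, so $\iota_L\le R+1$.

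Finally, take $z=0$. At least two groups are isolated at level one, so the unmodified $w$ satisfies $\sum_{j\in G}w_j\ge1$ for one of them. Thus $R\ge1$, and $\iota_L\le2R$. ∎

### C.3 Proof of Theorem 3 (Upper Bound)

**Budget.** An estimate with index $i$ costs $\lceil8\beta4^{-i}/\epsilon^2\rceil$ pulls. Since $2^i<2/\epsilon$ and $\beta\ge1$, this is at most $12\beta4^{-i}/\epsilon^2$. Summing over the indices with $4^{-i}\le W_j$, arm $j$ is pulled at most $16\beta W_j/\epsilon^2$ times.

On every run, $\sum_jW_j\le2k(J+1)\iota_K$. Moreover, $K\le4L+3\le6L$, so $\iota_K\le6\iota_L$ by Lemma 3. This gives the stated budget.

**Correctness.** There are at most $n(J+1)$ estimates, so all are accurate with probability at least $1-\delta$. On this event, $\epsilon z_j\le\mu_j$ at all times. Set
$$\theta^*=\lfloor v^*/\epsilon\rfloor-1 .$$
Since $2\epsilon\le v^*\le1$, we have $1\le\theta^*\le K$.

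Every $G\ne G^*$ has an arm with mean at most $v^*-2\epsilon$. That arm lies outside both $G^*$ and $Z_{\theta^*}$, so $G^*$ is always the only group contained in $Z_{\theta^*}\cup G^*$. If $G^*\subseteq Z_{\theta^*}$ at any time, then this remains true and $G^*$ is returned.

Suppose that this never happens. Then $Z_{\theta^*}$ isolates $G^*$ in every round. Writing $D_j=(\theta^*-z_j)_+$ at the start of a round, the constraint in (2) implies
$$\sum_{j\in G^*}\min\{1,w_jD_j^2\}\ge1. \tag{3}$$

We claim that, for $j\in G^*$ and $i\in\{0,\dots,J\}$, at the start of any round,
$$2^{i-1}<D_j\le2^i\quad\Longrightarrow\quad W_j<4^{-i}. \tag{4}$$
Indeed, if $W_j\ge4^{-i}$, then the estimate with index $i$ has already been made. It satisfied $x-\rho_i\ge v^*-2^{i-1}\epsilon$, so
$$z_j>v^*/\epsilon-2^{i-1}-1\ge\theta^*-2^{i-1}.$$
This contradicts $D_j>2^{i-1}$.

Now fix $j\in G^*$ and $i$, and consider the rounds in which $2^{i-1}<D_j\le2^i$. In the last such round, arm $j$ contributes at most one to (3). By (4) applied at the start of that round, its contributions in the earlier such rounds total less than $4^i\cdot4^{-i}=1$.

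Every positive $D_j$ lies in one of these ranges, so the left side of (3), summed over all rounds, is less than $2k(J+1)$. This is a contradiction, since there are $2k(J+1)$ rounds. ∎

## Appendix D: Proofs of the Lower Bound for All Structures

### D.1 Counting Minimal Groups

We begin with a fractional version of the branching argument of Erdős and Lovász (1975).

**Lemma 4.** For every integer $s\ge1$, there are at most $\iota^s$ minimal groups of size at most $s$.

*Proof.* For $|S|\le s$, let $M(S)$ count the minimal groups of size at most $s$ that contain $S$. We show by downward induction on $|S|$ that $M(S)\le\iota^{s-|S|}$.

If $|S|=s$, or if $S$ contains a group, then only $S$ itself can be counted. In these cases $M(S)\le1$.

Otherwise $S$ is free, and it isolates every minimal group containing it. Hence there are weights of total at most $\iota$ with $\sum_{j\in G\setminus S}w_j\ge1$ for each counted group $G$. Summing over these groups,
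$$M(S)\le\sum_{j\notin S}w_j\,M(S\cup\{j\})\le\iota\cdot\iota^{s-|S|-1}.$$
Taking $S=\emptyset$ proves the lemma. ∎

### D.2 Proof of Theorem 4

Let $B$ be a minimal transversal of size $\ell$. For $b\in B$, let $\mathcal F_b$ be the set of minimal groups $G$ with $G\cap B=\{b\}$, and put $r_b=|\mathcal F_b|$.

These families are disjoint. They are also non-empty: some group meets $B$ only in $b$, and a minimal group inside it must still meet $B$.

Let $2^h$ be the largest power of two not exceeding $\iota$. We count three kinds of arms in $B$.

**Case 1 ($\mathcal F_b$ contains a group of size less than $k$).** By Lemma 4 with $s=k-1$, there are at most $\iota^{k-1}$ such arms.

**Case 2 ($r_b>2^h$).** Lemma 4 with $s=k$ gives $\sum_br_b\le\iota^k$. Since $2^h>\iota/2$, there are at most $2\iota^{k-1}$ such arms.

**Case 3 (the remaining arms).** Partition these arms into sets $B_0,\dots,B_h$, where $b\in B_i$ if $2^{i-1}<r_b\le2^i$. Fix $i$, and form $Z$ by including each arm outside $B$ independently with probability $p=2^{-i}$. Since $Z$ avoids $B$, it is free.

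Fix $b\in B_i$ and $G\in\mathcal F_b$. For every other $G'\in\mathcal F_b$, choose a witness arm in $G'\setminus G$. Such an arm exists because $G$ is minimal, and it lies outside $B$. Let $E_G$ be the event that $Z$ contains $G\setminus\{b\}$ and none of the witnesses. Then
$$\mathbb P[E_G]\ge p^{k-1}(1-p)^{2^i-1}\ge p^{k-1}/e,$$
where the factor $(1-p)^{2^i-1}$ is read as one when $i=0$.

On $E_G$, the only member of $\mathcal F_b$ contained in $Z\cup\{b\}$ is $G$. In particular, the events $E_G$ for $G\in\mathcal F_b$ are disjoint.

We also claim that $Z$ isolates $G$ on $E_G$. Any group inside $Z\cup G=Z\cup\{b\}$ contains a minimal group. That minimal group meets $B$ exactly in $b$, so it is $G$. Since $|G|=k$, no group properly contains $G$, and the claim follows.

On $E_G$ we have $G\setminus Z=\{b\}$, so the one-level program for $Z$ forces $w_b\ge1$. For every $Z$, at most $\iota$ arms can be forced in this way. Taking expectations,
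$$\iota\ge\sum_{b\in B_i}\frac{r_b\,p^{k-1}}e\ge\frac{|B_i|}{2e}\,2^{-i(k-2)} .$$

**Combining the cases.** We obtain
$$\ell\le3\iota^{k-1}+2e\,\iota\sum_{i=0}^h2^{i(k-2)} .$$
For $k\ge3$, the sum is at most $2\iota^{k-2}$, and $3+4e<14$. For $k=2$, it is at most $\log_2(2\iota)$, and $3+2e<9$. ∎

### D.3 Proof of Corollary 1

For $\delta\le\min\{\frac1n,\frac1{16}\}$, Lemma 2 gives $H_{\rm reg}\le21k\ell$. Theorem 3 and Lemma 3 give $H_{\rm id}\ge\iota/48$.

For $k\ge3$, Theorem 4 yields
$$H_{\rm id}\ge\frac1{48}\Big(\frac{H_{\rm reg}}{294k}\Big)^{1/(k-1)},$$
and $(294k)^{1/(k-1)}<30$ for all $k\ge3$.

For $k=2$, Theorem 4 and $\iota\le\ell$ give $\iota\ge\ell/(9\log_2(2\ell))$. The claim follows because $H_{\rm reg}\le42\ell$ and $x/\log(2+x)$ is increasing.

The structures of Theorems 1 and 2 have $H_{\rm reg}=\Omega(n)$. They have $H_{\rm id}=O(kn^{1/(k-1)})$ and $H_{\rm id}=O(n/\log n)$ respectively, which proves tightness. ∎

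## Appendix E: Proof of Theorem 5 (Cubic Dependence on the Gap)

**Construction.** Take *selector arms* $p_0,\dots,p_d$ and $d$ disjoint blocks. Block $i\in\{1,\dots,d\}$ consists of a set $A_i$ of $d$ address arms and a set $D_i$ of data arms $b_{C,u}$, indexed by pairs $C\subset A_i$ and $u\in\{1,\dots,d\}$. Its groups are
$$\{p_{i'},p_i\}\cup\{b_{C,u}\}\cup C\cup\{a\},\qquad0\le i'<i,\quad a\in A_i\setminus C. \tag{5}$$

**Upper bound on $\iota_L$.** Given a free set $Z$, put unit weight on the following arms:

- all $d+1$ selectors;
- the arms of $A_i$, if $Z$ contains at least two selectors and $i$ is their second smallest index;
- the $3d$ data arms $b_{C,u}$ with $C\subset Z\cap A_i$, if in addition $|Z\cap A_i|=3$.

Let $G$ be a group of the form (5) that $Z$ isolates. If a selector of $G$ lies outside $Z$, then its constraint holds. Otherwise $p_{i'}$ is the only selector in $Z$ with index below $i$, since any other could replace it. Hence $i$ is the second smallest selector index in $Z$.

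If an address arm of $G$ now lies outside $Z$, then the constraint again holds. Otherwise $Z\cap A_i=C\cup\{a\}$, since any further address arm could replace $a$. In that case $b_{C,u}$ has unit weight, and it lies outside $Z$ because $Z$ is free.

Thus $\iota\le5d+1\le6d$, and $\iota_L\le6dL$ by subadditivity.

**Lower bound on $\iota_L$.** Let $L\le d$. Define $z$ to be $\min\{i+1,L\}$ on $p_i$, $\min\{i-1,L\}$ on $A_i$, and zero on all data arms.

Fix $i\in\{1,\dots,L\}$. The level set $Z_i$ contains no data arm and no arm of $A_i$, and its selectors are exactly $p_{i-1},\dots,p_d$. It therefore isolates every group (5) of block $i$ with $i'=i-1$. The corresponding constraint is
$$i^2\,w_{b_{C,u}}+\sum_{j\in C\cup\{a\}}w_j\ge1 .$$
Averaging over $C$, $u$ and $a$ gives
$$\frac{i^2}{|D_i|}\sum_{j\in D_i}w_j+\frac3d\sum_{j\in A_i}w_j\ge1 .$$
Since $|D_i|=d^2(d-1)/2$ and $i\le d$, we have $i^2/|D_i|\le3/d$. Each of the first $L$ blocks thus has weight at least $d/3$, so $\iota_L\ge dL/3$. The statement about $T_{\rm id}$ follows from Theorem 3. ∎
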